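# The Exact Price of H∞ Optimality for Adaptive Filters with Bounded Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—The LMS algorithm satisfies an optimal error-energy (H∞) bound for every disturbance, but its accumulated error grows linearly in persistent noise. Least-squares predictors have logarithmic regret, but do not satisfy that bound. We determine how far the two properties are compatible. A filter with $M$ real weights must obey the LMS bound with step-size $\mu$ exactly, at all times and for all disturbances. It is then scored, against bounded weight vectors, on data with known bounds $\mu\|\mathbf u_i\|^2\le\rho$ and $|d(i)|\le Y$. For $\rho\le1/2$, the least worst-case regret over $N$ steps is $(M+2\lambda(\rho)+o(1))Y^2\log N$. Here $\lambda(\rho)\le1$ is a root of a confluent hypergeometric equation and is exponentially small for small $\rho$. For $1/2<\rho<1$ and $M\ge2$, it is $((2\rho-1)^2+o(1))Y^2N$. The same formulas give the least worst-case expected error energy under conditionally zero-mean noise. The upper bounds come from a construction that makes an arbitrary predictor H∞ optimal.**

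## I. Introduction

A designer of adaptive filters has two kinds of guarantee to choose from. The least-mean-squares (LMS) algorithm never produces more error energy than the disturbances supply. Hassibi, Sayed, and Kailath [2] showed that this unit gain is optimal in the H∞ sense, and Sayed and Rupp [1] derived it, over every finite horizon, from a local energy relation. In persistent noise, however, the accumulated error of LMS is proportional to the number of steps $N$. Least-squares methods do far better in that situation. The predictor of Vovk [6] and of Azoury and Warmuth [7] loses only about $MY^2\log N$ to the best fixed weight vector when the outputs are bounded by $Y$. But least-squares estimators do not have unit energy gain [3].

Whether one filter can offer both guarantees is the mixed H²/H∞ question of adaptive filtering. The closest earlier work is that of Hassibi and Kailath [4], [5]. They exploited the nonuniqueness of H∞ filters to build a nonlinear filter that recursively minimizes the mean-square error subject to the worst-case bound. Worst-case loss bounds for gradient filters appear in [8], [9], and convex combinations of filters are analyzed in mean square in [10]. To our knowledge, none of this work decides whether exact unit gain is compatible with logarithmic accumulated error, or what the constraint costs.

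This paper answers both questions for bounded data, with the exact leading constants. There is a sharp transition at $\mu\|\mathbf u_i\|^2=1/2$, in the middle of the step-size range of [1]. Up to that point, exact robustness adds at most $2Y^2\log N+O(1)$ to the loss of any predictor. Beyond it, with two or more weights, no robust filter has sublinear worst-case regret.

We start from the nonnegative term that is dropped in [1] when the energy equality is turned into an inequality. Its running sum is a reserve that a filter can spend on departures from LMS, and the problem is to manage this reserve.

Several tools are borrowed. Predictions are selected by the defensive forecasting argument of [11], [12]. The exponent $\lambda$ is Breiman's exponent for Brownian motion inside a square-root boundary [13]. Confluent hypergeometric potentials were used for the two-expert prediction problem in [14]. The logarithmic lower bound uses the logarithmic transformation of stochastic control [15] and the van Trees inequality [16].

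### A. Notation

All data are real. The regressor $\mathbf u_i$ is a $1\times M$ row vector, and other boldface vectors are columns. Norms are Euclidean, logarithms are natural, and $x_+=\max(x,0)$. When discussing a single iteration, we drop the time index, mark updated quantities by a superscript $+$, and write $\Delta$ for an increment.

## II. The Problem and the Main Result

### A. Robust Filters

The data model is
$$d(i)=\mathbf u_i\mathbf w+v(i),\qquad i\ge1 .$$
A *filter* is a deterministic rule that forms a prediction $y(i)$ from $\mathbf u_1,\dots,\mathbf u_i$ and $d(1),\dots,d(i-1)$. Its *a priori* error and its residual are
$$e_a(i)=\mathbf u_i\mathbf w-y(i),\qquad r(i)=d(i)-y(i).$$

Fix $\mu>0$. We call a filter *robust*, or H∞ optimal, if
$$\sum_{i=1}^n e_a(i)^2\le\mu^{-1}\|\mathbf w\|^2+\sum_{i=1}^n v(i)^2 \tag{1}$$
for every $n$, every $\mathbf w$, every real sequence $v(\cdot)$, and all regressors with $\mu\|\mathbf u_i\|^2\le1$. LMS with step-size $\mu$ and zero initial guess is robust [1], [2].

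### B. Nominal Performance

Fix $0<\rho<1$ and $Y,W>0$. Data are *nominal* if $\mu\|\mathbf u_i\|^2\le\rho$ and $|d(i)|\le Y$ for all $i$. Requirement (1) applies also to data that are not nominal.

The regret relative to $\mathbf w$ is
$$\mathrm{Reg}_N(\mathbf w)=\sum_{i=1}^N r(i)^2-\sum_{i=1}^N\big(d(i)-\mathbf u_i\mathbf w\big)^2 .$$
We study two figures of merit:
$$\mathcal R_N=\inf_{\text{robust filters}}\ \sup\ \mathrm{Reg}_N(\mathbf w),\qquad 
\mathcal E_N=\inf_{\text{robust filters}}\ \sup\ E\sum_{i=1}^N e_a(i)^2 .$$
The first supremum is over $\|\mathbf w\|\le W$ and all nominal data. The second is over $\|\mathbf w\|\le W$ and all random nominal data for which $v(i)$ has zero mean given $\mathbf u_i$ and the past. Regressors may depend on past data, and filters may depend on $N,\rho,Y,W$.

Since $r^2-v^2=e_a^2+2e_av$, the expected regret equals the expected error energy. Hence
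$$\mathcal E_N\le\mathcal R_N . \tag{2}$$

### C. Statement of the Result

For $0<a\le1$, consider Kummer's function
$$F_a(z)={}_1F_1(-a;\tfrac12;z)=\sum_{k\ge0}\frac{(-a)_k}{(1/2)_k}\frac{z^k}{k!},$$
where $(x)_k$ is the rising factorial. Appendix A shows that $F_a$ has a single positive zero $\zeta(a)$, and that $\zeta$ decreases continuously and strictly from $\infty$ to $\zeta(1)=1/2$. For $\rho\le1/2$ we can therefore define $\lambda(\rho)\in(0,1]$ by
$$\zeta(\lambda(\rho))=\frac{1-\rho}{2\rho}. \tag{3}$$

*Theorem 1:* Fix $M,\mu,\rho,Y,W$, and let $N\to\infty$.

1) If $0<\rho\le1/2$, then both $\mathcal R_N$ and $\mathcal E_N$ equal
$$\big(M+2\lambda(\rho)+o(1)\big)\,Y^2\log N .$$
Moreover, one robust filter, independent of $N$ and $W$, satisfies
$$\mathrm{Reg}_N(\mathbf w)\le\mu^{-1}\|\mathbf w\|^2+Y^2\Big[M\log\Big(1+\frac{\rho N}{M}\Big)+2\lambda(\rho)\log N+C(\rho)\Big] \tag{4}$$
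for all $N$, all $\mathbf w$, and all nominal data.

2) If $1/2<\rho<1$ and $M\ge2$, then both $\mathcal R_N$ and $\mathcal E_N$ equal
$$\big((2\rho-1)^2+o(1)\big)\,Y^2N .$$

Without constraint (1), both quantities are $(M+o(1))Y^2\log N$ for every $\rho$, by (5) and (17) below. The price of robustness in part 1 is thus $2\lambda(\rho)Y^2\log N$. At $\rho=1/2$ it equals the cost of estimating two more weights. At $\rho=0.1$, we have $2\lambda\approx0.024$.

In the proofs we take $\mu=Y=1$. This is achieved by replacing $\mathbf u_i,\mathbf w,d,y$ with $\sqrt\mu\,\mathbf u_i$, $\mathbf w/(\sqrt\mu\,Y)$, $d/Y$, $y/Y$.

We use one known regret bound [6], [7]. Let $p(i)$ be
$$\mathbf u_i\Big(\mathbf I+\sum_{j\le i}\mathbf u_j^T\mathbf u_j\Big)^{-1}\sum_{j<i}\mathbf u_j^Td(j),$$
clipped to $[-1,1]$. On nominal data, where clipping can only reduce the loss, every $\mathbf w$ satisfies
$$\sum_{i=1}^N(d(i)-p(i))^2\le\sum_{i=1}^N(d(i)-\mathbf u_i\mathbf w)^2+\|\mathbf w\|^2+M\log\Big(1+\frac{\rho N}M\Big). \tag{5}$$

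## III. The Energy Reserve

For an arbitrary filter, define
$$\mathbf s_n=\sum_{i=1}^n\mathbf u_i^Tr(i),\qquad V_n=\sum_{i=1}^n\big(d(i)^2-y(i)^2\big),\qquad Z_n=V_n-\|\mathbf s_n\|^2 .$$
The filter can compute all three. On nominal data, $Z_n\le V_n\le n$.

Summing $v^2-e_a^2=d^2-y^2-2r\,\mathbf u\mathbf w$ and completing the square gives
$$\|\mathbf w-\mathbf s_n\|^2+\sum_{i=1}^ne_a(i)^2+Z_n=\|\mathbf w\|^2+\sum_{i=1}^nv(i)^2 . \tag{6}$$
Any given data are consistent with $\mathbf w=\mathbf s_n$ for a suitable noise sequence. Robustness is therefore equivalent to $Z_n\ge0$ for all data.

Write $m=\mathbf u\mathbf s$ for the product of the new regressor with the current vector $\mathbf s$. One iteration reads
$$\mathbf s^+=\mathbf s+r\mathbf u^T,\qquad V^+=V+d^2-y^2,\qquad Z^+=Z+2r(y-m)+(1-\|\mathbf u\|^2)r^2 . \tag{7}$$
Requiring the last expression to be nonnegative for all real $r$ gives the following form of the known description of H∞ filters (cf. [2], [4], [5]).

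*Lemma 1:* A filter is robust if and only if each of its predictions is *admissible*, meaning that
$$(y-m)^2\le(1-\|\mathbf u\|^2)\,Z . \tag{8}$$

### A. Interpretation

The choice $y=m$ is the LMS step. It is admissible whenever $Z\ge0$. For LMS, $Z_n$ is the sum of the terms discarded in [1].

By (6), every robust filter also satisfies the stronger bound of [1] that includes the final weight error, with $\mathbf s_n$ as the weight estimate. No other estimate $\mathbf w_n$ can serve, because $\|\mathbf w-\mathbf w_n\|^2-\|\mathbf w-\mathbf s_n\|^2$ would be unbounded above in $\mathbf w$. Thus LMS is the only filter that satisfies the stronger bound and also predicts with its own weight estimate. Any improvement has to separate these two roles.

### B. Selecting a Prediction

Let $p\in[-1,1]$ be the output of some reference predictor. Our excess loss in one step is
$$\ell=(d-y)^2-(d-p)^2=2r(p-y)-(p-y)^2 . \tag{9}$$
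The next lemma contains what we need from defensive forecasting [11], [12].

*Lemma 2:*

1) For every continuous $G:[-1,1]\to\mathbb R$, there is a $y\in[-1,1]$ such that $(d-y)G(y)\ge0$ for all $d\in[-1,1]$.

2) For $p,y,d\in[-1,1]$,
$$e^{\ell/2}\le1+\beta(y)(d-y),\qquad \beta(y)=e^{(y^2-p^2)/2}\sinh(p-y), \tag{10}$$
and $|\beta(y)|<6$.

*Proof:* For part 1, take a zero of $G$ if there is one. Otherwise take $y=-1$ if $G>0$, and $y=1$ if $G<0$.

For part 2, note that $\ell$ is affine in $d$. Hence $e^{\ell/2}$ lies below its chord through $d=\pm1$, which has slope $\beta(y)$. The value of the chord at $d=y$ is
$$E\exp\big[(p-y)(\xi-y)-(p-y)^2/2\big],$$
where $\xi=\pm1$ has mean $y$. This is at most one by Hoeffding's lemma, $Ee^{t(\xi-y)}\le e^{t^2/2}$ [17]. Finally, $e^{1/2}\sinh2<6$. ∎

## IV. Making an Arbitrary Predictor Robust

*Theorem 2:* Let $0<\rho\le1/2$. There is a constant $C(\rho)$, independent of $M$, with the following property. For every causal predictor $p(i)\in[-1,1]$, there is a robust filter such that
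$$\sum_{i=1}^N\ell(i)\le2\lambda(\rho)\log N+C(\rho)$$
for all $N$ and all nominal data.

Together with (5), this proves (4) and the upper bounds in part 1 of Theorem 1.

The filter has a start-up phase and a main phase. As soon as it sees a regressor or an output that is not nominal, it switches permanently to $y=m$. Admissibility protects against every real value of $d$, so $Z\ge0$ at the switch. It therefore suffices to verify (8) while the data seen so far are nominal.

### A. The Start-Up Phase

Choose $\kappa\ge1$ with $\kappa\rho<1$, and a level $V_*$. Predict $y=\kappa m$ until $V$ first reaches $V_*$. By (7), each step increases $V-\kappa\|\mathbf s\|^2$ by $(1-\kappa\|\mathbf u\|^2)r^2$, whatever the value of $d$. Hence
$$Z_n\ge V_n-\kappa\|\mathbf s_n\|^2\ge(1-\kappa\rho)\sum_{i\le n}r(i)^2 . \tag{11}$$
In particular, these predictions are admissible. On nominal data, $V\le V_*+1$ up to and including the last step of the phase. The total loss of the phase is thus at most $(V_*+1)/(1-\kappa\rho)$, even if it never ends.

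### B. The Main Phase

The main phase is driven by a smooth function $H(\mathbf s,V)$. Suppose that $H>0$ at the current state, and that for every $y\in[-1,1]$ the function
$$k(d)=H\big(\mathbf s+(d-y)\mathbf u^T,\;V+d^2-y^2\big) \tag{12}$$
is convex on $[-1,1]$. Its slope at $d=y$ is
$$D(y)=\mathbf u\nabla H+2yH_V ,$$
where $\nabla$ acts on $\mathbf s$ and $H_V=\partial H/\partial V$.

Select $y$ by Lemma 2 with $G=D-\beta H$. For every $|d|\le1$,
$$H^+\ge H+rD(y)\ge H\,(1+r\beta(y))\ge He^{\ell/2}>0 . \tag{13}$$
If the phase begins with $H\ge1$, its total excess loss is therefore at most $2\log H(\mathbf s_N,V_N)$.

It remains to find an $H$ of order $V^\lambda$ that has this convexity and leads to admissible predictions.

### C. The Case $\rho<1/2$

Write $\lambda=\lambda(\rho)<1$, $\nu=\lambda/2$, and $z_0=(1-\rho)/(2\rho)$. Fix $z_1$ with $z_0<z_1<\zeta(\nu)$. Then $F_\nu\ge f_0:=F_\nu(z_1)>0$ on $[0,z_1]$. Define
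$$H=V^\lambda\Big[F_\lambda(z)-AV^{-1/2}F_\nu(z)\Big]-B^\lambda,\qquad z=\frac{\|\mathbf s\|^2}{2\rho V}. \tag{14}$$
The constants $A\ge1$, $B\ge A^2+1$, and $V_*$ will be chosen large, in that order, depending only on $\rho$.

Call a state *good* if $V>0$, $z<z_0$, and $H>0$. A good state has $V>B$. As $d$ ranges over $[-1,1]$, the arguments in (12) differ from $\mathbf s$ and $V$ by at most $2$ and $1$, respectively. For large $B$, they therefore remain in
$$\Omega=\{z\le z_1,\ V\ge B-1\}.$$

*1) Convexity:* Put $t=\|\mathbf s\|$. By Appendix A, the operator $\partial_V+\frac\rho2\partial_t^2$ annihilates $V^aF_a(z)$. The second term of (14) equals $-AV^{-(1-\lambda)/2}\cdot V^\nu F_\nu(z)$. Consequently, on $\Omega$,
$$2H_V+\rho H_{tt}=A(1-\lambda)V^{\lambda-3/2}F_\nu(z)\ge A(1-\lambda)f_0V^{\lambda-3/2}. \tag{15}$$

Let $J(z)$ denote the bracket in (14) at fixed $V$. Both $F_\lambda'$ and $F_\lambda''$ are strictly negative on $[0,z_1]$, so $J'$ and $J''$ are negative on $\Omega$ when $B$ is large. The Hessian
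$$\nabla^2H=V^\lambda\Big[\frac{J'}{\rho V}\mathbf I+\frac{J''}{(\rho V)^2}\mathbf s\mathbf s^T\Big]$$
is then negative definite, and its smallest eigenvalue is $H_{tt}$. Hence $\mathbf u\nabla^2H\,\mathbf u^T\ge\rho H_{tt}$ whenever $\|\mathbf u\|^2\le\rho$.

Differentiating (12) twice gives
$$k''(d)=2H_V+\mathbf u\nabla^2H\,\mathbf u^T+4d\,\mathbf u\nabla H_V+4d^2H_{VV},$$
with all terms evaluated at the displaced point. On $\Omega$, each derivative in $V$ contributes a factor $O(V^{-1})$, and each derivative in $\mathbf s$ a factor $O(V^{-1/2})$. The last two terms are therefore at most $C_1V^{\lambda-3/2}$ in total magnitude. The constant $C_1$ does not depend on $A$ or $B$, because $AV^{-1/2}\le1$. It does not depend on $M$, because $H$ is radial. By (15), $k$ is convex once $A(1-\lambda)f_0\ge C_1$.

*2) Invariance:* By (13), $H^+>0$. The new state lies in $\Omega$, and $H<0$ when $z_0\le z\le z_1$. The new state is therefore good.

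*3) Admissibility:* At a good state, $H>0$ and the concavity of $F_\lambda$ give
$$Af_0V^{-1/2}<F_\lambda(z)\le|F_\lambda'(z_0)|\,(z_0-z).$$
For large $A$, it follows that
$$(1-\rho)V-\|\mathbf s\|^2=2\rho V(z_0-z)\ge3\sqrt V .$$
Since $V\ge1$ and $\|\mathbf s\|\le\sqrt V$, every $y\in[-1,1]$ satisfies
$$(y-m)^2\le1+2\|\mathbf s\|+\rho\|\mathbf s\|^2\le3\sqrt V+\rho\|\mathbf s\|^2\le(1-\rho)Z .$$
This implies (8).

*4) Initialization:* Run the start-up phase with $\kappa=2$. By (11), it ends with $z\le1/(4\rho)$, which is less than $z_0$ because $\rho<1/2$. For large $V_*$, that state is good and has $H\ge1$.

Finally, $H\le V^\lambda\le N^\lambda$ at good states. The main phase thus contributes at most $2\lambda\log N$.

### D. The Case $\rho=1/2$

Now $\lambda=1$. For a large constant $B$, put
$$Q=V-2\|\mathbf s\|^2,\qquad H=Q+3-B/V .$$
Run the start-up phase with $V_*=B$ and $\kappa=2-1/(B+1)$. It ends with $\|\mathbf s\|^2\le V\le B+1$. Then (11) gives $Q\ge-1$, and so $H\ge1$.

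While $V>0$ and $H>0$, we have $Q>-3$ and $V(V+3)>B$. Hence $V>\sqrt B-3$, and for large $B$ also $B/V^2\le2$ and $V^+>0$.

The contribution of $Q$ to $k''$ is $2-4\|\mathbf u\|^2\ge0$. With $c=V-y^2\ge3$, the contribution of $-B/V$ is $2B(c-3d^2)/(c+d^2)^3\ge0$. Thus (13) applies, and the main phase contributes at most $2\log(N+3)$.

For admissibility it suffices to show that $2(y-m)^2\le Z$, that is,
$$2y^2-4ym\le Q+(\|\mathbf s\|^2-2m^2). \tag{16}$$
The term in parentheses is nonnegative.

Here $D(y)=2y(1+B/V^2)-4m$. Setting $d=0$ in the two parts of Lemma 2 gives $yD(y)\le y\beta(y)H$ and $y\beta(y)\le1-e^{-1/2}<2/5$. Therefore
$$2y^2-4ym\le yD(y)\le\tfrac25(Q+3).$$
This proves (16) if $Q\ge2$, and also if $\|\mathbf s\|^2-2m^2\ge3$.

In the remaining case, $H<5$ and $4m^2>V-8$, so $|m|>10$ for large $B$. Since $|G(y)+4m|\le6+30$, the function $G$ has the sign of $-m$ throughout $[-1,1]$. The selected prediction is then $y=\operatorname{sign}m$. The left side of (16) equals $2-4|m|<-3<Q$. This completes the proof of Theorem 2. ∎

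### E. Discussion

Apart from the reference predictor, each step requires $O(M)$ operations, evaluation of the scalar functions in $H$, and the solution of one scalar equation. The reference predictor is arbitrary, and may be nonlinear or designed for tracking.

The theorem also gives a bound for i.i.d. Gaussian noise of known variance $\sigma^2$, with each $v(i)$ independent of $\mathbf u_i$ and the past. Let $\mu=1$, $\rho\le1/2$, and $\|\mathbf w\|\le W$. For a known horizon $N$, take $Y=W+\sigma\sqrt{6\log N}$. The data then fail to be nominal with probability at most $2N^{-2}$. Robustness gives $V_N\ge0$, and so $\mathrm{Reg}_N\le4\sum d(i)^2$ on all data. By the Cauchy–Schwarz inequality, the exceptional event contributes $O(1)$ to the expected regret. By (4), the expected error energy is $O(\log^2N)$. We do not claim that this order is optimal.

## V. Optimality of the Logarithmic Coefficient

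We now prove the lower bound in part 1 of Theorem 1. By (2), it suffices to bound $\mathcal E_N$. Fix a robust filter, a number $a\in(0,\lambda(\rho))$, and $\delta\in(0,1/2)$ with $\delta\sqrt M\le W$. No constant below depends on the filter.

Draw the entries of $\mathbf w$ independently from the density $\delta^{-1}\cos^2(\pi t/(2\delta))$ on $[-\delta,\delta]$. Its Fisher information is $\pi^2/\delta^2$. Divide time into $M$ blocks of length $n=\lfloor N/M\rfloor$. In block $j$, let $\mathbf u_i$ be $\sqrt\rho$ times the $j$th basis vector. Given $\mathbf w$, let the outputs $d(i)=\pm1$ be independent with means $\mathbf u_i\mathbf w$. Use zero data in any remaining steps.

In this section, $p(i)$ denotes the conditional mean of $\mathbf u_i\mathbf w$ given the past outputs, and $b(i)=y(i)-p(i)$. Then $|p(i)|\le\delta$ and
$$Ee_a(i)^2=E\big(\mathbf u_i\mathbf w-p(i)\big)^2+Eb(i)^2 .$$
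We bound the two terms separately.

### A. The Cost of Estimation

The van Trees inequality [16] applies to a regular scalar model with a smooth prior that vanishes at the ends of its support. If the prior has Fisher information $I_0$, and each of $k$ independent observations has information at most $I$, then every estimator has mean-square error at least $1/(kI+I_0)$. Here we may take $I=\rho/(1-\delta^2)$, and the blocks are independent. Therefore
$$\sum_{i=1}^NE\big(\mathbf u_i\mathbf w-p(i)\big)^2\ge M\sum_{k=0}^{n-1}\frac{\rho}{k\rho/(1-\delta^2)+\pi^2/\delta^2}\ge(1-\delta^2)M\log N-O(1). \tag{17}$$

### B. The Cost of Robustness

Only the first block is needed. Put $x_i=i^{-1/2}\sum_{j\le i}r(j)$. Then $\|\mathbf s_i\|^2=\rho\,i\,x_i^2$, and so $0\le Z_i\le i(1-\rho x_i^2)$. By (8),
$$|y(i+1)|\ge\sqrt i\,\Big[\rho|x_i|-\sqrt{(1-\rho)(1-\rho x_i^2)}\Big]. \tag{18}$$
The bracket increases with $|x_i|$ and vanishes at $c_0=\sqrt{(1-\rho)/\rho}$.

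Let $\varphi_a(x)=F_a(x^2/2)$. Since $a<\lambda(\rho)$, there is a $c_1\in(c_0,\rho^{-1/2})$ such that $\varphi_a>0$ on $[-c_1,c_1]$. Let $f$ be a smooth, compactly supported function that equals $-2\log\varphi_a$ on this interval. By (23) in Appendix A,
$$\tfrac12f''-\tfrac12xf'-\tfrac14(f')^2=2a\qquad(|x|\le c_1). \tag{19}$$

Write $E_i$ for expectation given $d(1),\dots,d(i)$. We claim that for all sufficiently large $i<n$,
$$E_i\big[f(x_{i+1})-f(x_i)\big]+(1+\delta)\,b(i+1)^2\ge\frac{2a-C_2\delta^2}{i}-\frac{C_2}{i^{3/2}}, \tag{20}$$
where $C_2$ depends only on $f$ and $c_1$.

Abbreviate $b=b(i+1)$, $p=p(i+1)$, and $r=r(i+1)$. If $b^2\ge2\|f\|_\infty+1$, then (20) is immediate. Otherwise $y(i+1)$ and $r$ are bounded by constants, and (18) forces $|x_i|\le c_1$ for large $i$. In that case
$$x_{i+1}-x_i=\frac r{\sqrt i}-\frac{x_i}{2i}+O(i^{-3/2}),\qquad E_ir=-b,\qquad E_ir^2=1-p^2+b^2 .$$
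Taylor's formula at $x_i$ gives
$$E_i\big[f(x_{i+1})-f(x_i)\big]=-\frac{bf'}{\sqrt i}-\frac{x_if'}{2i}+\frac{(1-p^2+b^2)f''}{2i}+O(i^{-3/2}).$$
Now use $p^2\le\delta^2$ and the inequalities
$$b^2-\frac{bf'}{\sqrt i}\ge-\frac{(f')^2}{4i},\qquad \delta b^2+\frac{b^2f''}{2i}\ge0,$$
the second of which holds for large $i$. Together with (19), they give (20).

Take expectations in (20) and sum over $i$. Since $f$ is bounded,
$$(1+\delta)\sum_{i\le n}Eb(i)^2\ge(2a-C_2\delta^2)\log N-O(1).$$
A supremum over $\mathbf w$ is at least the average over the prior. Adding (17), we obtain
$$\liminf_{N\to\infty}\frac{\mathcal E_N}{\log N}\ge(1-\delta^2)M+\frac{2a-C_2\delta^2}{1+\delta}.$$
Letting $\delta\to0$ and then $a\to\lambda(\rho)$ completes the proof of part 1. ∎

## VI. Step-Sizes Beyond the Threshold

Let $1/2<\rho<1$. Put $\theta=(2\rho-1)^2$ and $q=\|\mathbf s\|^2$, and define
$$h=\sqrt{\rho q}-\sqrt{(1-\rho)Z},\qquad \Psi(q,Z)=h_+^2 .$$
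By (8), a regressor of squared length $\rho$ aligned with $\mathbf s$ forces $y^2\ge\Psi(q,Z)$. A scalar maximization shows that
$$\Psi(q,Z)=\sup_{0<t\le1}\,(1-t)\Big(\rho q-\frac{(1-\rho)Z}{t}\Big).$$
Thus $\Psi$ is convex and subadditive on the nonnegative quadrant. It is nondecreasing and 1-Lipschitz in $q$, and nonincreasing in $Z$. Also, $\Psi(\rho,1-\rho)=\theta$.

### A. The Lower Bound

Let $M\ge2$, $\mathbf w=\mathbf 0$, and $n=N-1$. For $i\le n$, choose $\mathbf u_i$ orthogonal to $\mathbf s_{i-1}$ with $\|\mathbf u_i\|^2=\rho$, and let the $d(i)$ be independent fair signs. Then
$$Eq_n=\rho\sum_{i\le n}E\big(1+y(i)^2\big)\ge\rho n,\qquad EZ_n\le n-Eq_n\le(1-\rho)n .$$
At the last step, align $\mathbf u_N$ with $\mathbf s_n$, keep its squared length $\rho$, and set $d(N)=0$. Jensen's inequality gives
$$Ee_a(N)^2=Ey(N)^2\ge E\Psi(q_n,Z_n)\ge\Psi(\rho n,(1-\rho)n)=\theta(N-1).$$
Hence $\mathcal E_N\ge\theta(N-1)$.

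This also explains the threshold. Under orthogonal regressors, a fraction $\rho$ of the residual energy goes into $\|\mathbf s\|^2$, and on average a fraction $1-\rho$ goes into the reserve. When $\rho>1/2$, the reserve cannot offset the drift of $\mathbf s$.

### B. The Upper Bound

*Theorem 3:* Let $1/2<\rho<1$ and $0<\varepsilon\le1$. There is a constant $K=K(\rho,\varepsilon)$ with the following property. For every causal predictor $p(i)\in[-1,1]$, there is a robust filter such that
$$\sum_{i=1}^N\ell(i)\le(\theta+3\varepsilon)N+K\log(1+N)$$
for all $N$ and all nominal data.

*Proof:* As before, the filter switches to $y=m$ when the data cease to be nominal. Let $L=1+6/\varepsilon$ and
$$P=\Psi(q,Z)+\varepsilon q-K\log(1+Z).$$
Initially $P=0$, and at time $N$ we have $P\ge-K\log(1+N)$. It suffices to find, for large $K$ and at each step, an admissible $y$ such that
$$\ell+\Delta P\le\theta+3\varepsilon\qquad\text{for all }|d|\le1. \tag{21}$$

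*Case 1: $|m|>L$.* By symmetry, assume $m>L$. Take the admissible prediction
$$y=\max\Big\{2,\ m-\sqrt{(1-\|\mathbf u\|^2)Z}\Big\}\in[2,m].$$
Then $r<0$ and $|r|\le m+1$. By (7),
$$\Delta Z\ge0,\qquad \varepsilon\Delta q\le-\varepsilon|r|(m-1)\le-6|r| .$$

To bound $\Delta\Psi$, fix a unit vector $\mathbf n\in\mathbb R^2$ and put $\mathbf x=(\mathbf s,\sqrt Z\,\mathbf n)$. Consider the set
$$\mathcal C=\{(\mathbf a,\mathbf b)\in\mathbb R^M\times\mathbb R^2:\ \sqrt\rho\,\|\mathbf a\|-\sqrt{1-\rho}\,\|\mathbf b\|\le0\}.$$
Its defining function is 1-Lipschitz and equals $h$ at $\mathbf x$. The point
$$\mathbf c=\mathbf x-h_+\big(\sqrt\rho\,\mathbf s/\|\mathbf s\|,\ -\sqrt{1-\rho}\,\mathbf n\big)$$
belongs to $\mathcal C$ and satisfies $\|\mathbf x-\mathbf c\|^2=\Psi$.

By admissibility, there is a $\mathbf t\in\mathbb R^2$ with $\|\mathbf t\|^2=1-\|\mathbf u\|^2$, $\sqrt Z\,\mathbf t^T\mathbf n=y-m$, and $\mathbf t^T\mathbf n\le0$. When $y>2$, we take $\mathbf t=-\sqrt{1-\|\mathbf u\|^2}\,\mathbf n$. The unit vector $\mathbf e=(\mathbf u^T,\mathbf t)$ satisfies $\mathbf e^T\mathbf x=y$. By (7), the two blocks of $\mathbf x+r\mathbf e$ have squared lengths $q^+$ and $Z^+$. The Lipschitz property then gives
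$$\Psi^+\le\|\mathbf x+r\mathbf e-\mathbf c\|^2=\Psi+2r\,\mathbf e^T(\mathbf x-\mathbf c)+r^2 .$$

We always have $\mathbf e^T(\mathbf x-\mathbf c)\ge0$, since $m>0$ and $\mathbf t^T\mathbf n\le0$. If $y>2$, we also have $\mathbf e^T\mathbf c\le0$, because $\mathbf c\in\mathcal C$, its second block is a nonnegative multiple of $\mathbf n$, and $\|\mathbf u\|^2\le\rho$. In either case, $\mathbf e^T(\mathbf x-\mathbf c)\ge y-2$. Using $\ell\le r^2$, we get
$$\ell+\Delta\Psi\le2r(r+y-2)=2r(d-2)\le6|r| .$$
Hence $\ell+\Delta P\le0$.

*Case 2: $|m|\le L$ and $Z<K^{2/3}$.* Take $y=m$. Then $(1-\rho)r^2\le\Delta Z\le(L+1)^2$, and
$$\ell+\Delta\Psi+\varepsilon\Delta q\le r^2+2|\Delta q|\le3r^2+4L|r|\le\varepsilon+(3+4L^2/\varepsilon)r^2 .$$
On the other hand,
$$K\Delta\log(1+Z)\ge\frac{K(1-\rho)r^2}{1+K^{2/3}+(L+1)^2}.$$
For large $K$, it follows that $\ell+\Delta P\le\varepsilon$.

*Case 3: $|m|\le L$ and $Z\ge K^{2/3}$.* For large $K$, every $y\in[-1,1]$ is admissible. For such $y$, we have $|r|\le2$ and $|\Delta Z|\le4L+8$. We first show that
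$$\Delta\Psi\le rG_1(y)+(\theta+\varepsilon)r^2 \tag{22}$$
for a continuous function $G_1$ that does not depend on $d$.

If $\|\mathbf s\|\le K^{1/6}$, then $\Psi^+=0$ for large $K$, and $G_1=0$ will do. Otherwise put $\alpha=m/\sqrt q$ and $\gamma=(y-m)/\sqrt Z$. Both are $O(K^{-1/6})$, and
$$q^+=(\sqrt q+r\alpha)^2+r^2(\|\mathbf u\|^2-\alpha^2),\qquad Z^+=(\sqrt Z+r\gamma)^2+r^2(1-\|\mathbf u\|^2-\gamma^2).$$
With $g=\sqrt\rho\,\alpha-\sqrt{1-\rho}\,\gamma$, subadditivity and monotonicity give
$$\Psi^+\le(h_++rg)^2+r^2\,\Psi(\rho,1-\rho-\gamma^2).$$
For large $K$, this is (22) with $G_1=2gh_+$.

Next, the inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ gives, for large $K$,
$$-K\Delta\log(1+Z)\le-\frac{2Kr(y-m)}{1+Z}+\varepsilon .$$
We also have $\varepsilon\Delta q\le2\varepsilon rm+\varepsilon r^2$ and, by (9), $\ell\le2r(p-y)$. Add these bounds to (22), and use $r^2=d^2-y^2-2ry\le1-2ry$. The result is
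$$\ell+\Delta P\le\theta+3\varepsilon-rG(y),$$
where $G$ is continuous and does not depend on $d$. Selecting $y$ by Lemma 2 proves (21). ∎

Theorem 3 and (5) give $\limsup\mathcal R_N/N\le\theta$. With (2) and the lower bound above, this proves part 2 of Theorem 1.

## VII. Concluding Remarks

On bounded data, the misadjustment of LMS is not a necessary consequence of its error-energy bound, provided that $\mu\|\mathbf u_i\|^2\le1/2$. In that range, the same bound can be imposed on any predictor at an additive cost of $2\lambda(\rho)Y^2\log N+O(1)$, and the coefficient cannot be lowered. For $1/2<\rho<1$ and at least two weights, the bound itself forces a worst-case average excess loss of $(2\rho-1)^2Y^2$.

The normalization $\sqrt{\mu(i)}\,\mathbf u_i$, $\sqrt{\mu(i)}\,d(i)$ of [1] carries the constructions over to time-variant step-sizes. The energies are then weighted by $\mu(i)$, and the nominal bounds apply to the normalized data.

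Our upper bounds hold for all nominal regressors, including those of a tapped delay line. The lower bounds use regressors without shift structure, and we have not determined the optimal values under that restriction. The case $M=1$ with $\rho>1/2$, and the exact order under Gaussian noise, are also left open.

## Appendix A
## Properties of the Functions $F_a$

For $k\ge1$, the coefficient of $z^k$ in $F_a$ is
$$-\frac{a\,(1-a)_{k-1}}{(1/2)_k\,k!}.$$
When $0<a<1$, all these coefficients are negative. Hence $F_a'<0$ and $F_a''<0$ on $[0,\infty)$. Also, $F_1(z)=1-2z$. In each case there is exactly one positive zero $\zeta(a)$. It is simple, and so depends continuously on $a$. As $a\to0$, $F_a\to1$ uniformly on bounded sets, so $\zeta(a)\to\infty$.

The series satisfies $zF_a''+(\frac12-z)F_a'+aF_a=0$. For $\varphi_a(x)=F_a(x^2/2)$, this becomes
$$\varphi_a''-x\varphi_a'+2a\varphi_a=0 . \tag{23}$$
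Direct substitution then shows that $\partial_V+\frac\rho2\partial_t^2$ annihilates $V^a\varphi_a(t/\sqrt{\rho V})$.

For $a<b$, (23) gives
$$\big[e^{-x^2/2}(\varphi_a'\varphi_b-\varphi_a\varphi_b')\big]'=2(b-a)e^{-x^2/2}\varphi_a\varphi_b .$$
Suppose that $\zeta(a)\le\zeta(b)$, and integrate from $0$ to $\sqrt{2\zeta(a)}$. The left side is then nonpositive and the right side is positive, which is impossible. Hence $\zeta$ is strictly decreasing.

Finally, for $a\le1/2$ the coefficient of $z^k$ has magnitude at least $a/(k+1)!$. For small $\rho$, equation (3) therefore gives
$$\lambda(\rho)\le\frac{z_0}{e^{z_0}-1-z_0},\qquad z_0=\frac{1-\rho}{2\rho},$$
which is exponentially small in $1/\rho$.
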